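# Active Learning of Linear Separators with a Drifting Smooth Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels are needed to learn a linear separator on $[0,1]^n$ from a stream whose density changes over time but remains $\beta$-Hölder. The minimax number of label requests for making at most $M$ mistakes in $T$ rounds is of order $(T/M)^{\frac{n+1}{n+3+2\beta}}$, which is the worst-case rate for a *fixed* density in dimension $n+2$. We also find the exact order under every polynomial bound on the covering numbers of the family of densities, and extend these results to bounded noise within one logarithmic factor.

## 1 Introduction

Yang (2011) studies active learning when the target is fixed and the distribution of the examples drifts within a totally bounded family $\mathbb D$. Her concrete example of a family is the Lipschitz densities on the cube, and her example of a hard concept space is the linear separators. We ask what happens when these two examples are combined: *how many extra labels does drift cost when the densities are smooth?* Her rates do not settle this. The upper bounds require polynomial covering numbers, which the Lipschitz family does not have, and the lower bounds use point masses.

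We answer the question up to constant factors. Suppose the densities are $\beta$-Hölder and $\mathbb D$ has $\epsilon$-covers of size $O(\epsilon^{-m})$, where $m=\infty$ means no restriction. For $C\log T\le M\le cT$, the worst-case number of labels needed to keep the expected number of mistakes below $M$ is

$$\Theta\Big((T/M)^{\frac{\kappa}{\kappa+1}}\Big),\qquad \kappa=\frac{n-1}{2(1+\beta)}+\min\Big\{m,\frac1{1+\beta}\Big\},$$

whenever $\kappa>0$. The first term of $\kappa$ is present without drift. The second is the cost of drift, and it stops growing at $m=1/(1+\beta)$. From that point on, drift costs exactly two dimensions:

| Densities | Exponent without drift ($n\ge2$) | Exponent with arbitrary drift |
|---|---|---|
| bounded ($\beta=0$) | $\frac{n-1}{n+1}$ | $\frac{n+1}{n+3}$ |
| Lipschitz ($\beta=1$) | $\frac{n-1}{n+3}$ | $\frac{n+1}{n+5}$ |

The upper bound is attained by a variant of the CAL algorithm that does not know $\mathbb D$. It rests on a sharp bound for the number of points in a drifting stream that fall outside the convex hull of their predecessors. The lower bound holds even if the learner is told the whole sequence of distributions in advance.

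## 2 Definitions and Notation

Let $\mathcal X=[0,1]^n$. The concept space $\mathbb C$ consists of the classifiers $h_w$, $w\in\mathbb R^{n+1}$, where $h_w(x)=+1$ if $\langle w,(x,1)\rangle\ge0$ and $h_w(x)=-1$ otherwise. For $V\subseteq\mathbb C$, let $\mathrm{DIS}(V)$ be the set of points on which two members of $V$ disagree. We write $\mathrm B(x,r)$ for a closed Euclidean ball, and set $\mathrm{dist}(x,\emptyset)=\infty$.

The examples $(X_t,Y_t)$, $t\le T$, are independent, with $X_t\sim\mathcal D_t\in\mathbb D$. Except in Section 5, $Y_t=h^*(X_t)$ for a target $h^*\in\mathbb C$. In round $t$ the learner sees $X_t$, predicts $\hat Y_t$, and then decides whether to request $Y_t$. Let $\bar M_T$ and $\bar Q_T$ be its expected numbers of mistakes and requests.

Consider the algorithms that have $\bar M_T\le M$ for all targets and all sequences in $\mathbb D$. We denote by $Q^*_{\mathbb D}(T,M)$ the infimum, over these algorithms, of the worst-case value of $\bar Q_T$.

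Let $\|P-P'\|=\sup_A|P(A)-P'(A)|$. Let $\mathbb D_\epsilon$ be a smallest subset of $\mathbb D$ such that every member of $\mathbb D$ is at distance less than $\epsilon$ from it.

### 2.1 Assumptions

For $\beta>0$, put $\ell=\lceil\beta\rceil-1$. We write $\|f\|_\beta\le L$ if $f$ and its partial derivatives up to order $\ell$ are bounded by $L$ on $\mathcal X$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. We write $\|f\|_0\le L$ if $f$ is measurable and $|f|\le L$. Let $\mathbb H(\beta,L)$ be the set of distributions having a density $f$ with $\|f\|_\beta\le L$.

**Assumption 1.** $\mathbb D\subseteq\mathbb H(\beta,L)$.

**Assumption 2.** $|\mathbb D_\epsilon|\le c_0\epsilon^{-m}$ for all $\epsilon\in(0,1]$. Here $m\in[0,\infty]$, and $m=\infty$ imposes no condition.

Densities may vanish, and need not vanish at the boundary of the cube. Yang (2011) lists the Lipschitz densities as satisfying Assumption 2 with $m=n$. However, $\epsilon^{-n}$ is the order of the *logarithm* of their covering number (Kolmogorov and Tikhomirov, 1959), so this family belongs to the case $m=\infty$.

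Define

$$\kappa_0=\frac{n-1}{2(1+\beta)},\qquad \kappa_\infty=\frac{n+1}{2(1+\beta)},\qquad \kappa=\min\{\kappa_0+m,\kappa_\infty\},\qquad \gamma=\frac{\kappa}{\kappa+1},$$

and define $\gamma_0,\gamma_\infty$ from $\kappa_0,\kappa_\infty$ in the same way. We assume $\kappa>0$, which excludes only the case $n=1$, $m=0$. The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $n,\beta,L,m,c_0$.

## 3 Related Work

**Active Learning with a Drifting Distribution.** Under Assumption 2, Yang (2011) shows that CAL (Cohn, Atlas, and Ladner, 1994) makes $\tilde O(T^{m/(m+1)})$ mistakes and $\tilde O(\theta_{\mathbb D}(\epsilon_T)T^{m/(m+1)})$ requests for any VC class. Here $\theta_{\mathbb D}$ is the largest disagreement coefficient over $\mathbb D$, and $\epsilon_T\asymp T^{-1/(m+1)}$. We compare this with our rate in Section 4.3. Hanneke, Kanade, and Yang (2015) let the target drift instead.

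**Active Learning with a Fixed Distribution.** Hanneke and Yang (2021) study the trade-off between mistakes and requests for i.i.d. streams. Réveillard, Saketos, Proutiere, and Combes (2026) analyze the rule that queries outside the convex hulls of the labeled points. They obtain $O(\log^nT)$ requests for a fixed density bounded above and away from zero. Disjoint spherical caps are a standard obstacle to active learning of linear separators (see Dasgupta, 2005), and our lower bound uses successive layers of them.

**Smoothed Online Learning.** The case $\beta=0$ is the smoothed setting, with $\sigma=1/L$ and Lebesgue base measure. Block and Simchowitz (2022) learn linear separators there with a number of mistakes logarithmic in $T/\sigma$. General classes and unknown base measures are treated by Block, Rakhlin, and Shetty (2024), Blanchard (2025), and Blanchard, Shetty, and Rakhlin (2026). In these works every label is revealed.

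**Random Convex Hulls.** The exponent $\gamma_0$ is classical for the number of vertices of an i.i.d. hull, for uniform distributions (Bárány and Larman, 1988) and spherically symmetric ones (Affentranger, 1991). Devillers, Glisse, Goaoc, and Thomasse (2015) bound the size of the final hull of perturbed points. We must instead count every point that is extreme *when it arrives*. Godrèche and Luck (2024) study such convex records for planar i.i.d. sequences and random walks. On the line, our exponent $1/2$ for $\beta=0$ is that of smoothed left-to-right maxima (Damerow et al., 2012). We know of no earlier sharp bound under drift for $n\ge2$ or $\beta>0$, either for records or for labels.

## 4 Active Learning in the Realizable Case

Let $\pi$ be the distribution of $h_w$ when $w$ is uniform on $\mathrm B(0,2)\subset\mathbb R^{n+1}$. Let $U_1,U_2,\dots$ be independent uniform variables on $[0,1]$, independent of the data. Given $p\in[1/T,1]$, set

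$$N=pT,\qquad q=\min\{1,pN\},\qquad \tau=\tfrac12N^{-\gamma/2}.$$

**Sampled CAL**

1. $V_0\leftarrow\mathbb C$. For $t=1,\dots,T$, perform Steps 2–5.
2. Predict the label $\hat Y_t$ that has the larger $\pi$-mass of votes in $V_{t-1}$.
3. Call the round *close* if the other label has at least a fraction $\tau$ of $\pi(V_{t-1})$.
4. Request $Y_t$ if (i) $U_t\le p$ and $X_t\in\mathrm{DIS}(V_{t-1})$, or (ii) $U_t\le q$ and the round is close.
5. If $Y_t$ was requested, $V_t\leftarrow\{h\in V_{t-1}:h(X_t)=Y_t\}$. Otherwise $V_t\leftarrow V_{t-1}$.

This combines CAL with halving (Littlestone, 1988), random sampling of labels (Cesa-Bianchi, Lugosi, and Stoltz, 2005), and a threshold on the minority vote (Sayedi, Zadimoghaddam, and Blum, 2010). Rule (ii) serves to remove a logarithmic factor.

### 4.1 Points Outside a Convex Hull

Constants in this subsection depend only on $n$ and $\beta$. We use Steiner's formula: for a nonempty compact convex $K\subseteq\mathcal X$, the volume of $\{x\in\mathbb R^n:\mathrm{dist}(x,K)\le r\}$ is a polynomial in $r$ of degree $n$ with nonnegative coefficients. Its value at $r=1$ is at most $3^n$, so

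$$\mathrm{vol}\{x:r<\mathrm{dist}(x,K)\le r+\delta\}\le n3^n\delta\qquad(0\le r\le r+\delta\le1).\tag{1}$$

The two extra dimensions come from the difference between the two parts of the next lemma. The device of enlarging a body by a unit ball is due to Dudley (1974) and Bronshtein and Ivanov (1975), and part (b) is essentially their packing bound.

**Lemma 1.** *Let $x_1,\dots,x_k\in\mathcal X$ and $\delta\in(0,1]$.*

*(a) At most $C\delta^{-(n+1)/2}$ indices $i$ have $\mathrm{dist}(x_i,\mathrm{conv}\{x_j:j<i\})>\delta$.*

*(b) At most $C\delta^{-(n-1)/2}$ indices $i$ have $\mathrm{dist}(x_i,\mathrm{conv}\{x_j:j\ne i\})>\delta$.*

*Proof.* For each index $i$ being counted, choose a unit vector $u_i$ with $\langle u_i,x_i-x_j\rangle\ge\delta$ for all $j<i$ in case (a), and for all $j\neq i$ in case (b). Let

$$\Gamma_i=\{y\in\mathrm B(x_i,1):\langle u_i,y-x_i\rangle>1-\delta\}.$$

This cap has height $\delta$ and base radius at least $\sqrt\delta$, so its volume is at least $c\delta^{(n+1)/2}$. If $y\in\Gamma_i$ and $j<i$, then $\langle u_i,y-x_j\rangle>1$, so $y\notin\mathrm B(x_j,1)$. Hence the caps are disjoint. They lie in $[-1,2]^n$, which proves (a).

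In case (b), $x_i$ maximizes $\langle u_i,\cdot\rangle$ over $K=\mathrm{conv}\{x_1,\dots,x_k\}$. All the caps therefore lie in $\{y:1-\delta<\mathrm{dist}(y,K)\le1\}$, which has volume at most $C\delta$ by (1). □

Next we show that a smooth density cannot put much mass just outside a convex set without putting comparable mass well outside it. Let $I=[1/3,2/3]^n$.

**Lemma 2.** *Let $f\ge0$ with $\|f\|_\beta\le A$, let $K\subseteq\mathcal X$ be compact and convex, and let $0<\delta\le1/9$. With $F=\{y\in\mathcal X:\mathrm{dist}(y,K)>\delta\}$,*

$$\int_{I\setminus K}f\le C\int_Ff+CA\delta^{1+\beta}.$$

*Proof.* We may assume $K\neq\emptyset$. It suffices to bound the integral over $\Sigma=I\setminus(K\cup F)$, whose volume is at most $C\delta$ by (1). This settles $\beta=0$.

Let $\beta>0$ and $x\in\Sigma$. Let $u$ be the unit vector pointing to $x$ from its nearest point in $K$. Then $\langle u,z-x\rangle<0$ for all $z\in K$, so the ball $B'=\mathrm B(x+2\delta u,\delta)$ lies in $F\cap\mathrm B(x,3\delta)$.

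Let $g$ be the Taylor polynomial of $f$ at $x$ of degree $\ell$, so that $|f-g|\le CA\delta^\beta$ on $\mathrm B(x,3\delta)$. By scaling and the equivalence of norms on polynomials of degree at most $\ell$, we have $|g(x)|\le C\delta^{-n}\int_{B'}|g|$. Since $g(x)=f(x)$ and $f\ge0$,

$$f(x)\le C\delta^{-n}\int_{F\cap\mathrm B(x,3\delta)}f+CA\delta^\beta.$$

Integrate over $x\in\Sigma$, and exchange the order of integration in the first term. □

Lemma 2 needs room around $I$. There is no such room near a face of the cube or near the decision boundary. We therefore cover each class by affine images of $I$ that become thin near its boundary, as in the cap coverings of Bárány and Larman (1988).

**Lemma 3.** *For each $h\in\mathbb C$ there are countably many invertible affine maps $\phi_j$ with $\phi_j(\mathcal X)\subseteq\mathcal X$ such that $h$ is constant on each $\phi_j(\mathcal X)$, the sets $\phi_j(I)$ cover almost all of $\mathcal X$, and $\sum_j|\det\phi_j|^s\le C(n,s)<\infty$ for every $s>0$.*

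*Proof.* Each class of positive volume is convex, and its closure is a polytope with at most $2n+1$ facets. It therefore has a bounded number of vertices. By Carathéodory's theorem, almost all of the class is covered by a bounded number of open simplices contained in it. Each is the image of $\Delta=\{z:z_i>0,\ \sum_iz_i<1\}$ under an affine map whose determinant has absolute value at most $n!$. So it suffices to cover $\Delta$ by sets $\phi_j(I)$ with $\phi_j(\mathcal X)\subseteq\Delta$.

Every point of $\Delta$ has a barycentric coordinate of at least $1/(n+1)$. By permuting the vertices, it suffices to cover the part where $\sum_iz_i\le n/(n+1)$. Put $\rho=1+\frac1{4n}$. This part is covered by the boxes $\prod_i[\rho^{-j_i},\rho^{1-j_i}]$ with integers $j_i\ge1$ and $\sum_i\rho^{-j_i}\le n/(n+1)$.

Tripling such a box about its center gives $\prod_i[(2-\rho)\rho^{-j_i},(2\rho-1)\rho^{-j_i}]$. This lies in $\Delta$, because $\rho<2$ and $(2\rho-1)\frac n{n+1}<1$. Let $\phi_j$ map $\mathcal X$ coordinatewise onto the tripled box, so that $\phi_j(I)$ is the original box. Then $|\det\phi_j|\le\rho^{-(j_1+\dots+j_n)}$, and the $s$-th powers are summable. □

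Fix $p\in(0,1]$, and call round $t$ *marked* if $U_t\le p$. For a set $S$ of rounds, let

$$O(S)=\big\{x\in\mathcal X:x\notin\mathrm{conv}\{X_s:s\in S\text{ marked},\ h^*(X_s)=h^*(x)\}\big\}.$$

This set shrinks as $S$ grows. A marked round $t$ is a *record* if $X_t\in O(\{1,\dots,t-1\})$. Let $R_T$ be the number of records up to time $T$.

**Lemma 4.** *Under Assumption 1:*

*(a) $\mathbb E R_T\le C(pLT)^{\gamma_\infty}$.*

*(b) For every nonempty set $S$ of rounds, $\mathbb E\,|\{s\in S\text{ marked}:X_s\in O(S\setminus\{s\})\}|\le C(pL|S|)^{\gamma_0}$.*

*Proof.* When $n=1$, the count in (b) is at most $4$. We treat the remaining cases together. For (a), put $S=\{1,\dots,T\}$, $S_s=\{1,\dots,s-1\}$ and $\kappa'=\kappa_\infty$. For (b), put $S_s=S\setminus\{s\}$ and $\kappa'=\kappa_0$. In both cases $\gamma'=\kappa'/(\kappa'+1)>0$.

Apply Lemma 3 to $h^*$ and fix $j$. Define $Z_s=\phi_j^{-1}(X_s)$ when $s$ is marked and $X_s\in\phi_j(\mathcal X)$, and leave $Z_s$ undefined otherwise. If $f_s$ is the density of $\mathcal D_s$, then $Z_s$ has the sub-probability density $g_s=p|\det\phi_j|\,f_s\circ\phi_j$ on $\mathcal X$. Since $\phi_j$ maps the cube into itself, its linear part has entries in $[-1,1]$. Hence $\|g_s\|_\beta\le A_j:=CpL|\det\phi_j|$.

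Let $K_s$ be the convex hull of those $Z_{s'}$, $s'\in S_s$, that are defined. It is independent of $(X_s,U_s)$. Let $W_j$ be the number of marked $s\in S$ with $X_s\in O(S_s)\cap\phi_j(I)$. Each such $s$ has $Z_s\in I\setminus K_s$, because $h^*$ is constant on $\phi_j(\mathcal X)$. Lemma 2, applied conditionally on $K_s$, and then Lemma 1 give

$$\begin{aligned}\mathbb EW_j&\le C\,\mathbb E\,|\{s\in S:Z_s\text{ is defined},\ \mathrm{dist}(Z_s,K_s)>\delta\}|+CA_j|S|\delta^{1+\beta}\\&\le C\delta^{-(1+\beta)\kappa'}+CA_j|S|\delta^{1+\beta}.\end{aligned}$$

If $A_j|S|\ge1$, take $\delta=\frac19(A_j|S|)^{-1/((1+\beta)(1+\kappa'))}$ to get $\mathbb EW_j\le C(A_j|S|)^{\gamma'}$. Otherwise $\mathbb EW_j\le A_j|S|\le(A_j|S|)^{\gamma'}$ directly. Now sum over $j$, using Lemma 3. □

### 4.2 Learning with a Drifting Distribution

We first bring the covering numbers into the count of records.

**Theorem 1.** *Under Assumptions 1 and 2, $\mathbb ER_T\le C(pT)^\gamma$ for every $p\in(0,1]$.*

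*Proof.* If $\kappa=\kappa_\infty$, this is Lemma 4(a). Suppose $\kappa=\kappa_0+m$. Let $\alpha_t=\mathbb E\,\mathcal D_t(O(\{1,\dots,t-1\}))$, so that $\mathbb ER_T=p\sum_t\alpha_t$.

Consider a nonempty set $S$ of rounds, with average distribution $P_S=|S|^{-1}\sum_{s\in S}\mathcal D_s$. We use a leave-one-out argument like that of Efron (1965), with monotonicity in place of exchangeability. Since $O(S)\subseteq O(S\setminus\{s\})$, and the latter set is independent of $(X_s,U_s)$, Lemma 4(b) gives

$$\mathbb E\,P_S(O(S))\le\frac1{p|S|}\sum_{s\in S}p\,\mathbb E\,\mathcal D_s(O(S\setminus\{s\}))\le C(p|S|)^{-1/(1+\kappa_0)}.\tag{2}$$

Fix $\epsilon\in(0,1]$, and group the rounds according to the element of $\mathbb D_\epsilon$ nearest to $\mathcal D_t$. Suppose $t$ is preceded in its group by a set $S$ of $\lceil\epsilon^{-(1+\kappa_0)}/p\rceil$ rounds. Then $\|\mathcal D_t-P_S\|\le2\epsilon$, so (2) gives $\alpha_t\le C_1\epsilon$ for a constant $C_1\ge1$. Counting the other rounds in each group,

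$$p\,|\{t:\alpha_t>C_1\epsilon\}|\le2c_0\,\epsilon^{-m}\epsilon^{-(1+\kappa_0)}=2c_0\,\epsilon^{-(1+\kappa)}.$$

This holds for every $\epsilon\in(0,1]$, and $\alpha_t\le1$. Therefore

$$\mathbb ER_T\le C_1\int_0^\infty\min\{pT,\ 2c_0\epsilon^{-(1+\kappa)}\}\,d\epsilon\le C(pT)^{\kappa/(\kappa+1)}.\qquad\square$$

To bound mistakes we need a routine volume estimate.

**Lemma 5.** *Under Assumption 1, let $q\in(0,1]$, and let $V$ be the set of classifiers that agree with $h^*$ at every $X_t$, $t\le T$, with $U_t\le q$. Then $\mathbb E\ln(1/\pi(V))\le C\ln(e+qT)$.*

*Proof.* Write $h^*=h_{w^*}$ with $|w^*|=1$. For every $r>0$, the set $\{x\in\mathcal X:|\langle w^*,(x,1)\rangle|<r\}$ has volume at most $8nr$. If $|w^*_i|\ge\frac1{4n}$ for some $i\le n$, this follows by integrating along coordinate $i$. Otherwise $|w^*_{n+1}|>3/4$, and the set is empty for $r\le1/2$.

Let $\rho$ be the minimum of $1$ and the values $|\langle w^*,(X_t,1)\rangle|$ with $U_t\le q$. For $r\le1$ we have $\mathbb P(\rho<r)\le8nLqTr$, so

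$$\mathbb E\ln(1/\rho)\le\int_0^\infty\min\{1,\,8nLqTe^{-z}\}\,dz\le C\ln(e+qT).$$

Every $w$ with $|w-w^*|<\rho/\sqrt{n+1}$ has $h_w\in V$. Hence $\pi(V)\ge\big(\rho/(2\sqrt{n+1})\big)^{n+1}$. □

**Theorem 2.** *Under Assumptions 1 and 2, Sampled CAL achieves*

$$\bar M_T\le C\big(\ln(eT)+1/p\big)\qquad\text{and}\qquad\bar Q_T\le C(pT)^\gamma.$$

*Proof.* The target stays in $V_t$ for all $t$. Let $\Lambda=\ln(1/\pi(V_T))$. Since $p\le q$, every request has $U_t\le q$. Since also $qT\le N^2$, Lemma 5 gives $\mathbb E\Lambda\le C\ln(eN)$.

We first count requests. Every $h\in V_{t-1}$ agrees with $h^*$ at each earlier marked point, because that point was either queried or outside the region of disagreement. Both classes of $h$ are convex, so $h$ agrees with $h^*$ outside $O(\{1,\dots,t-1\})$. Thus every request under rule (i) is a record.

A request under rule (ii) multiplies the mass of the version space by at most $1-\tau$, so there are at most $\Lambda/\tau$ of them. By Theorem 1,

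$$\bar Q_T\le CN^\gamma+CN^{\gamma/2}\ln(eN)\le CN^\gamma.$$

We now count mistakes. Whether round $t$ is a mistake, and whether it is close, are independent of $U_t$. A mistake in a close round is queried with probability $q$, and the query at least halves the mass. A mistake in any other round has $X_t\in\mathrm{DIS}(V_{t-1})$. It is queried with probability $p$, and the query multiplies the mass by less than $\tau$. Hence

$$\bar M_T\le\frac{\mathbb E\Lambda}{q\ln2}+\frac{\mathbb E\Lambda}{p\ln(1/\tau)}\le\frac{C\ln(eN)}q+\frac Cp.\tag{3}$$

If $q=1$, the first term is at most $C\ln(eT)$. Otherwise $q=pN$, and that term is at most $C/p$. □

For $m=\infty$, these proofs use only that the conditional law of $X_t$ given the past lies in $\mathbb H(\beta,L)$, and that $U_t$ is independent of $X_t$ and the past. In that case Theorems 1 and 2 also hold against an adversary who chooses $\mathcal D_t$ adaptively.

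### 4.3 Minimax Lower Bounds

**Theorem 3.** *For all $n,\beta,m$ with $\kappa>0$, there are constants $L,c_0,c$, a family $\mathbb D$ satisfying Assumptions 1 and 2, and a target $h^*$ with the following property. Whenever $M\ge0$ and $M+1\le cT$, there is a sequence $\mathcal D_1,\dots,\mathcal D_T\in\mathbb D$ such that any algorithm with $\bar M_T\le M$ on this sequence for all targets in $\mathbb C$ has, under $h^*$,*

$$\bar Q_T\ge c\Big(\frac T{M+1}\Big)^\gamma.$$

*This remains true if labels may be requested before predicting.*

*Proof.* Let $o=(\frac14,\frac12,\dots,\frac12)$ and $o'=(\frac34,\frac12,\dots,\frac12)$. Let $h^*(x)=+1$ exactly when $x_1\le\frac9{16}$. Put $a=\min\{1,m(1+\beta)\}$, so that $(1+\beta)\kappa=\frac{n-1}2+a$.

For each $\delta\in\{2^{-3},2^{-4},\dots\}$, let $k=\lfloor(8\delta)^{-a}\rfloor\ge1$. We construct radii $\frac18=r_0<r_1<\dots<r_k\le\frac14$, with gaps of at least $\delta$, and distributions $P_{\delta,1},\dots,P_{\delta,k}$ with two properties:

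- $P_{\delta,i}$ has half its mass in $\mathrm B(o',\frac18)$. The other half lies in $\mathrm B(o,r_i)$ and is spherically symmetric about $o$.
- $P_{\delta,i}$ gives mass at least $c\delta^{1+\beta}$ to the shell $r_i-\delta/2\le|x-o|\le r_i$.

Fix spherically symmetric $C^\infty$ probability densities $G$ and $G'$, supported in $\mathrm B(o,\frac18)$ and $\mathrm B(o',\frac18)$ respectively.

If $m=0$, then $k=1$, and we take $r_1=\frac14$. Let $P$ be the equal mixture of $G'$ and the density proportional to $(\frac1{16}-|x-o|^2)^\beta$ on $\mathrm B(o,\frac14)$. Its density has finite $\beta$-norm. Set $P_{\delta,1}=P$ for every $\delta$, and $\mathbb D=\{P\}$.

If $m>0$, take $r_i=\frac18+i\delta$. Fix a nonzero $C^\infty$ function $\psi:\mathbb R\to[0,1]$ supported in $[-\frac12,0]$, and let

$$g_{\delta,i}(x)=\delta^\beta\,\psi\Big(\frac{|x-o|-r_i}\delta\Big).$$

Its integral $\mu_{\delta,i}$ is of order $\delta^{1+\beta}$, and is at most $\mathrm{vol}\,\mathrm B(o,\frac14)\le\frac12$. Its derivatives of each fixed order $s$ are $O(\delta^{\beta-s})$. For $\beta>0$, a derivative of order $\ell$ therefore changes between $x$ and $y$ by at most

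$$C\min\{\delta^{\beta-\ell},\ \delta^{\beta-\ell-1}|x-y|\}\le C|x-y|^{\beta-\ell}.$$

So $\|g_{\delta,i}\|_\beta\le C$, and this is immediate for $\beta=0$.

Let $P_{\delta,i}$ have density $g_{\delta,i}+(\frac12-\mu_{\delta,i})G+\frac12G'$. Let $\mathbb D$ consist of all these distributions together with $P_0=\frac12(G+G')$. Since $\|P_{\delta,i}-P_0\|\le\mu_{\delta,i}$, an $\epsilon$-cover is given by $P_0$ and those $P_{\delta,i}$ with $\mu_{\delta,i}\ge\epsilon$. Summing a geometric series over $\delta$, its size is at most $C\epsilon^{-a/(1+\beta)}\le C\epsilon^{-m}$. Thus both assumptions hold.

Now fix $T$ and $M$. For a large constant $C_2\ge1$, let $\delta$ be the smallest power of $\frac12$ with

$$\delta^{(1+\beta)(1+\kappa)}\ge C_2(M+1)/T.\tag{4}$$

If $(M+1)/T$ is small enough, then $\delta\le\frac18$. Also $k\le\delta^{-(1+\beta)\kappa}\le T$. The sequence consists of $k$ phases of $\lfloor T/k\rfloor$ rounds, with $P_{\delta,i}$ used in phase $i$. Any remaining rounds use $P_{\delta,k}$.

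Let $\mathcal U$ be a maximal $8\sqrt\delta$-separated set of unit vectors with first coordinate at least $\frac34$. Then $|\mathcal U|\ge c\delta^{-(n-1)/2}$. For $i\le k$ and $u\in\mathcal U$, let $h_{i,u}$ be the separator that is negative exactly where $\langle u,x-o\rangle>r_i-\delta$. Let $\Gamma_{i,u}$ be the part of $\mathrm B(o,r_i)$ on which it is negative.

Write $x=o+\varrho v$ with $|v|=1$. If $x\in\Gamma_{i,u}$, then $\langle u,v\rangle>1-8\delta$, so $|u-v|<4\sqrt\delta$. For fixed $i$, the caps $\Gamma_{i,u}$ are therefore disjoint. Conversely, if $r_i-\delta/2\le\varrho\le r_i$ and $|u-v|\le\sqrt\delta$, then $\varrho\langle u,v\rangle\ge\varrho(1-\delta/2)>r_i-\delta$, so $x\in\Gamma_{i,u}$. By spherical symmetry,

$$P_{\delta,i}(\Gamma_{i,u})\ge c\,\delta^{1+\beta+(n-1)/2}.\tag{5}$$

Fix $(i,u)$. On $\mathrm B(o',\frac18)$ we have $\langle u,x-o\rangle\ge\frac14$, so $h_{i,u}$ is negative there. It is positive on $\mathrm B(o,r_{i-1})$. Up to the end of phase $i$, the targets $h^*$ and $h_{i,u}$ therefore differ exactly on the points of phase $i$ that lie in $\Gamma_{i,u}$.

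The number $Z$ of these points is binomial. By (4) and (5), its mean satisfies $\lambda\ge cT\delta^{(1+\beta)(1+\kappa)}\ge16(M+1)$ once $C_2$ is large enough. Chebyshev's inequality gives $\mathbb P(Z<\lambda/2)\le4/\lambda\le\frac14$.

Run the algorithm under both targets, with the same instances and the same internal randomness. Let $E$ be the event that the run under $h^*$ requests none of these $Z$ labels. On $E$ the two runs coincide up to the end of phase $i$, so each of the $Z$ points is a mistake in one of them. Hence

$$2M\ge\mathbb E[Z\,\mathbb I_E]\ge\tfrac\lambda2\big(\mathbb P(E)-\tfrac14\big),$$

which gives $\mathbb P(E)\le\frac12$. Distinct pairs $(i,u)$ concern distinct rounds. Under $h^*$, then,

$$\bar Q_T\ge\tfrac12k|\mathcal U|\ge c\,\delta^{-(1+\beta)\kappa}\ge c\,\big(T/(M+1)\big)^\gamma.$$

The argument does not depend on the order of prediction and request within a round. □

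**Corollary 1.** *For $C\ln(eT)\le M\le cT$, every family satisfying Assumptions 1 and 2 has $Q^*_{\mathbb D}(T,M)=O((T/M)^\gamma)$, and the family of Theorem 3 attains this order. In particular, for every sufficiently large $L$,*

$$Q^*_{\mathbb H(\beta,L)}(T,M)=\Theta\Big((T/M)^{\frac{n+1}{n+3+2\beta}}\Big).$$

*Proof.* Apply Theorem 2 with $p$ a suitable constant multiple of $1/M$, and apply Theorem 3. The last claim is the case $m=\infty$. □

Some lower limit on $M$ is needed, since order $\log T$ mistakes are unavoidable already for thresholds under the uniform distribution.

The hard sequences drift very little. Their total movement $\sum_t\|\mathcal D_{t+1}-\mathcal D_t\|$ is $O(k\delta^{1+\beta})=O(\delta^\beta)$, which for $\beta>0$ tends to zero as $T/M$ grows. Under $h^*$, the classes are also balanced and separated by a constant margin.

We can now compare with the bound of Yang (2011). The caps in (5) are disjoint and have equal mass, so our family has $\theta_{\mathbb D}(\epsilon)\ge c\epsilon^{-\gamma_0}$. Her query bound for it thus has exponent at least $(m+\gamma_0)/(m+1)$. This amounts to replacing $\kappa$ by $\kappa_0+m+\kappa_0m$. Theorem 2 improves on it by a power of $T$ whenever $n\ge2$ and $m>0$, or $m>1/(1+\beta)$.

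## 5 Learning with Noise

### 5.1 Noise Condition

We now allow random labels, subject to the following condition.

**Assumption 3.** For some $h^*\in\mathbb C$ and a known $b\in(0,1]$, $\ \mathbb E[Y_th^*(X_t)\mid X_t]\ge b$ for all $t$.

Let $\bar M_T^*$ be the expected number of mistakes of $h^*$. Constants in this section may also depend on $b$.

### 5.2 A Robust Algorithm

We combine elimination by empirical error, in the spirit of Dasgupta, Hsu, and Monteleoni (2007), with weighted majority (Littlestone and Warmuth, 1994). Let $e_t(h)$ be the number of labels requested up to time $t$ that $h$ gets wrong, and let $J=(n+2)\ln(T+1)/b$.

**Robust Sampled CAL**

1. $V_0\leftarrow\mathbb C$. For $t=1,\dots,T$, perform Steps 2–4.
2. If $X_t\notin\mathrm{DIS}(V_{t-1})$, predict the label on which $V_{t-1}$ agrees.
3. Otherwise, predict by majority vote under the measure $e^{-be_{t-1}(h)}\pi(dh)$ on $\mathbb C$, and request $Y_t$ if $U_t\le p$.
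4. $V_t\leftarrow\{h\in V_{t-1}:e_t(h)\le\min_{g\in V_{t-1}}e_t(g)+J\}$.

### 5.3 Learning with a Drifting Distribution

**Theorem 4.** *Under Assumptions 1–3, for $C\ln(eT)\le M\le T$, Robust Sampled CAL with $p$ a suitable constant multiple of $\ln(eT)/M$ achieves*

$$\bar M_T-\bar M_T^*\le M\qquad\text{and}\qquad\bar Q_T\le C(T/M)^\gamma\ln(eT).$$

Assumption 3 includes the realizable case, so by Theorem 3 this is optimal up to the factor $\ln(eT)$.

*Proof.* Condition on all the $X_t$ and $U_t$. Let $\Delta_t(h)=e_t(h)-e_t(h^*)$, and let $d_t(h)$ be the number of queried points up to time $t$ at which $h$ and $h^*$ differ. At each such point, $\Delta_t(h)$ has an increment $\xi\in\{-1,1\}$ whose conditional mean is at least $b$. Hoeffding's lemma bounds the conditional mean of $e^{-b\xi}$ by $e^{-b^2/2}$.

Thus $\exp(-b\Delta_t(h)+b^2d_t(h)/2)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $(T+1)^{n+2}$ with probability at most $(T+1)^{-(n+2)}$. By Sauer's lemma, $\mathbb C$ labels the instances in at most $(T+1)^{n+1}$ ways. So on an event $E$ of probability at least $1-1/T$,

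$$\Delta_t(h)\ge b\,d_t(h)/2-J\qquad\text{for all }h\in\mathbb C,\ t\le T.$$

On $E$, induction shows that $h^*\in V_t$ for all $t$. Each $h\in V_t$ then has $\Delta_t(h)\le J$, so $d_t(h)\le k:=\lfloor4J/b\rfloor$. Such an $h$ also agrees with $h^*$ at every marked point up to time $t$ that was not queried.

Call a marked round $t$ *shallow* if some $h\in\mathbb C$ differs from $h^*$ at $X_t$ and at no more than $k$ earlier marked points. On $E$, every request is made in a shallow round. We count shallow rounds by the sampling argument of Clarkson and Shor (1989).

Retain each mark independently with probability $1/(k+1)$. Consider a shallow round $t$ with witness $h$. With probability at least $\frac1{k+1}(1-\frac1{k+1})^k\ge\frac1{e(k+1)}$, its mark is retained and all earlier marks at which $h$ differs from $h^*$ are dropped. In that case $t$ is a record for the retained marks, since the classes of $h$ are convex. The retained marks are independent of the data and have rate $p/(k+1)$. Theorem 1 therefore gives

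$$\bar Q_T\le1+C(k+1)\Big(\frac{pT}{k+1}\Big)^\gamma.\tag{6}$$

For the mistakes, let $\Phi_t=\int e^{-b\Delta_t(h)}\pi(dh)$, so that $\Phi_0=1$. The conditional mean of $\Phi_t/\Phi_{t-1}$ is always at most $1$. In a queried round with $\hat Y_t\ne h^*(X_t)$, at least half the weight disagrees with $h^*$, so this mean is at most $(1+e^{-b^2/2})/2$. If $W$ is the number of such rounds, Jensen's inequality gives $\mathbb E\ln\Phi_T\le-c\,\mathbb EW$.

On the other hand, $\Phi_T$ is at least the $\pi$-mass of the classifiers that agree with $h^*$ on all instances. Lemma 5 with $q=1$ now yields $\mathbb EW\le C\ln(eT)$.

A round of Step 3 is queried with probability $p$, independently of its prediction. A round of Step 2 can have $\hat Y_t\ne h^*(X_t)$ only outside $E$. Hence

$$\bar M_T-\bar M^*_T\le\mathbb E\,|\{t:\hat Y_t\ne h^*(X_t)\}|\le1+\mathbb EW/p\le C_3\ln(eT)/p$$

for a constant $C_3$. Take $p=C_3\ln(eT)/M$, and substitute into (6), noting that $k+1\asymp\ln(eT)$. □

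## 6 Querying before Predicting

Yang (2011) also considers a learner that may request $Y_t$ first and then use it as its prediction. In the realizable case, the requirement $M=0$ gives the KWIK model of Li, Littman, and Walsh (2008). In this protocol our trade-off extends down to $M=0$, where we also determine the dependence on $L$.

**Theorem 5.** *Consider the realizable case, with requests made before predictions.*

*(a) For $M\ge0$ and $M+1\le cT$, Assumptions 1 and 2 imply $Q^*_{\mathbb D}(T,M)=O\big((T/(M+1))^\gamma\big)$. The family of Theorem 3 attains this order.*

*(b) For all sufficiently large $L$ and $T$, with thresholds and constants depending only on $n$ and $\beta$,*

$$Q^*_{\mathbb H(\beta,L)}(T,0)=\Theta\Big(\min\Big\{T,\ (LT)^{\frac{n+1}{n+3+2\beta}}\Big\}\Big).$$

*Proof.* Run Sampled CAL, predicting $Y_t$ whenever it is requested. If $q=1$, every close round is queried, so the first term of (3) disappears. If $q<1$, that term is at most $C/p$. So $\bar M_T\le C/p$ in both cases, and we may assume $C\ge1$.

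For $M\ge C$, take $p=C/M$. For $M<C$, take $p=1$. The algorithm then queries exactly in the region of disagreement and makes no mistakes. Theorems 2 and 3 give (a).

With $p=1$ every request is a record, so Lemma 4(a) gives the upper bound in (b).

For the lower bound, repeat the proof of Theorem 3 with $m=\infty$ and $M=0$. Multiply each $g_{\delta,i}$ by a factor $A\ge1$, and replace $T$ by $AT$ in (4). The shells now have mass at most $CA\delta^{1+\beta}\le C(AT)^\gamma/T$, and $k\le(AT)^\gamma$. The construction is therefore valid when $(AT)^\gamma\le c_1T$, for a small constant $c_1$.

The densities have $\beta$-norm at most $C_4A$ for a constant $C_4$. The bound (5) gains a factor $A$, so again $\lambda\ge16$, and the proof gives $\bar Q_T\ge c(AT)^\gamma$. Take $A=\min\{L/C_4,\ (c_1T)^{1/\gamma}/T\}$, which is at least $1$ for large $L$ and $T$. □

In particular, for small $\sigma$, error-free learning of linear separators against a $\sigma$-smooth adversary takes $\Theta\big(\min\{T,(T/\sigma)^{(n+1)/(n+3)}\}\big)$ requests. This holds whether the adversary is oblivious or adaptive.

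## 7 Discussion

For linear separators with smooth densities, drift affects mistakes and labels very differently. A logarithmic number of mistakes remains achievable, while the number of labels grows by a power of $T$. Lemma 1 explains the size of this effect. For a fixed distribution, the caps that must be checked fit in a single thin shell. Under drift, they can fill a solid body.

Several questions remain. We have not tracked how the constants depend on $n$, and we do not know whether the logarithm in Theorem 4 is necessary. We have also left Tsybakov noise open. There, the noise condition restricts how many caps can be very noisy at once, so disagreement-based sampling may no longer be optimal.
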